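# Injectivity and Inverse Stability of Gaussian Persistence Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian persistence curve summarizes a persistence diagram by one smooth function of one variable. Chung, Hull, Lawson and Pritchard showed that the unweighted curve detects the earliest birth and the latest death, and conjectured that any fixed positive weight gives a curve that determines the diagram. We prove this conjecture, also for countable diagrams and arbitrary nondegenerate covariance. For isotropic covariance we prove a quantitative version: any $8N^2+4N+1$ values of the curve determine a diagram with at most $N$ points, and on bounded regions the inverse is Hölder continuous in the Wasserstein distance. We determine the best Hölder exponent up to a factor of order $\log N$.

## 1 Introduction

Persistent homology records the topology of a data set across scales in a persistence diagram. For statistical work the diagram is usually replaced by a function, and one would like to know how much information survives.

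Gaussian persistence curves were introduced in [9], building on persistence surfaces [1] and persistence curves [11]. Chung, Hull, Lawson and Pritchard [10] proved that they are stable in the 1-Wasserstein distance $W_1$. In the other direction, they proved that two diagrams have different unweighted curves if their smallest births or their largest deaths differ [10, Theorem 4.4]. They conjectured that surfaces and curves are both injective for every positive weight that does not depend on the diagram. For surfaces this is a form of the classical identifiability of Gaussian mixtures [15]. For curves, which have one variable fewer, we know of no result beyond theirs.

In this paper we prove the conjecture for curves. We allow countable unbounded diagrams, summable weights of either sign, and any positive definite covariance (Theorem 4.2 and Corollary 4.3). The statement is false for non-atomic measures (Example 4.4). We also prove a converse to the stability theorems of [10]. For diagrams with at most $N$ points in a bounded region, and a weight vanishing to order $q\ge0$ on the diagonal,
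$$W_1(C,D)^{\,4N\log_2(32N)+q}\le A\,\|G_{C,\kappa}-G_{D,\kappa}\|$$
(Theorem 3.4). No separation between points is assumed, and the norm may be the maximum over any fixed set of $8N^2+4N+1$ sample points. For unweighted curves the power cannot be smaller than $2N-4$ (Proposition 3.5). If one diagram is held fixed and $q\le1$, the power drops to $1$ or $2$ (Theorem 3.6). The constants come from compactness and are not explicit.

Several other summaries are known to retain the diagram. Persistence landscapes [6] do so with a sequence of functions. Lower bounds, or continuity of the inverse, are known for the sliced Wasserstein distance [7], the embeddings of [2, 4, 13], and persistence spheres [14]. These results do not apply to Gaussian persistence curves. Our proofs borrow three ideas: counting zeros of splines by the Budan–Fourier theorem, as in de Boor and Schoenberg [5]; organizing colliding atoms into a tree of scales, as in Heinrich and Kahn [12]; and, for Theorem 3.6, Chen's second-order identifiability argument [8].

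Section 2 recalls the construction and shows that the curve controls a certain meromorphic function. Section 3 uses this function to prove inverse stability. Section 4 treats injectivity.

## 2 Gaussian Persistence Curves

Let $\Omega=\{(b,d):b\le d\}$ and $\Omega_R=\Omega\cap[-R,R]^2$. A persistence diagram is a multiset of points with $b<d$, and is finite until Section 4. The **lifespan** of $(b,d)$ is $d-b$. Fix a centered normal vector $(X,Y)$ with positive definite covariance $\Sigma$.

**Definition 2.1.** For $p=(b,d)$ and a finite signed measure $\mu$ on $\Omega$, put
$$k_p(t)=\mathbb P(b+X<t<d+Y),\qquad G_\mu(t)=\int k_p(t)\,d\mu(p).$$
The **Gaussian persistence curve** of a diagram $D$ with weight $\kappa$ is $G_{D,\kappa}=G_{\mu_{D,\kappa}}$, where $\mu_{D,\kappa}=\sum_{p\in D}\kappa(p)\delta_p$. We write $G_D$ when $\kappa\equiv1$.

Thus $G_{D,\kappa}(t)$ is the integral of the persistence surface over $\{x<t<y\}$, as in [10]. In this section and the next we take $\Sigma=\sigma^2I$, which is the setting of that paper. We rescale so that $\sigma=1$, and we take $R\ge1$. If $\phi$ and $\Phi$ are the standard normal density and distribution function, then
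$$k_p(t)=\Phi(t-b)\Phi(d-t),\qquad \partial_b\partial_d\,k_p(t)=-\frac1{2\pi}\,e^{-(t-\frac{b+d}2)^2}e^{-(d-b)^2/4}.\tag{1}$$

Write $|f|_\lambda=\max_{|z|=\lambda}|f(z)|$. By the maximum principle, a polynomial $g$ of degree at most $k$ satisfies
$$|g|_\Lambda\le(\Lambda/\lambda)^k|g|_\lambda\qquad(0<\lambda\le\Lambda).\tag{2}$$
The next two lemmas are standard compactness statements. Solutions of differential equations are taken to be real on $\mathbb R$. For a solution of an equation of order $M$, put $J(f)=\sum_{j<M}|f^{(j)}(0)|$.

**Lemma 2.2.** *Let $\mathcal L_\theta=\partial^M+\sum_{j<M}a_j(t,\theta)\partial^j$, where the $a_j$ are real polynomials and $\theta$ ranges over a compact subset of a Euclidean space.*

*(a) If $\mathcal L_{\theta_\nu}f_\nu=0$ and $J(f_\nu)$ is bounded, then along a subsequence $\theta_\nu\to\theta$ and $f_\nu\to f$ locally uniformly on $\mathbb C$, with $\mathcal L_\theta f=0$.*

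*(b) Suppose a seminorm is continuous under locally uniform convergence and is positive on every nonzero solution of every $\mathcal L_\theta$. Then $J(f)\lesssim\|f\|$ for all solutions, uniformly in $\theta$.*

*Proof.* Solutions are entire and depend continuously on $\theta$ and the initial data, which gives (a). If (b) failed, we could apply (a) to a sequence with $J(f_\nu)=1$ and $\|f_\nu\|\to0$, and obtain a nonzero solution of seminorm zero. ∎

We call $f$ an **exponential polynomial** of order $M$ with **frequencies** $s_1,\dots,s_M\in\mathbb R$ if $\prod_j(\partial+s_j)f=0$.

**Lemma 2.3.** *Consider exponential polynomials of order at most $M$ with frequencies in $[-B,B]$.*

*(a) There is $K=K(M,B)$ such that $|f(z)|\le Ke^{K|z|}J(f)$ and $J(f)\le K|f|_1$.*

*(b) If the frequencies of $f_1$ are at distance at least $\gamma>0$ from those of $f_2$, then $|f_1|_1\le K(M,B,\gamma)\,|f_1+f_2|_1$.*

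*Proof.* For (a), write the equation as a first-order system with a bounded constant matrix, and use Cauchy's estimates for the second bound. If (b) failed, Lemma 2.2(a) would give sequences with $f_1\to g$, $f_2\to-g$ and $|g|_1=1$. Then $g$ would be annihilated by two coprime polynomials in $\partial$, forcing $g=0$. ∎

Call a seminorm **$n$-admissible** if it is the $L^1$ norm on a fixed bounded interval of positive length, or the maximum of $|f|$ on a fixed finite set of at least $2n^2+2n+1$ real points. For $\mu=\sum_{i=1}^nc_i\delta_{(b_i,d_i)}$ with real $c_i$, define
$$H_\mu(z)=\sum_{i=1}^nc_i\,e^{b_id_i-(b_i+d_i)z}\left(\frac1{z-b_i}+\frac1{z-d_i}\right).\tag{3}$$

**Proposition 2.4.** *If the points $(b_i,d_i)$ lie in $\Omega_R$ and $\|\cdot\|$ is $n$-admissible, then $|H_\mu|_{2R}\lesssim\|G_\mu\|$. The constant depends only on $n$, $R$ and the seminorm.*

*Proof.* By (1),
$$\frac{G_\mu'(t)}{\phi(t)}=\sum_ic_i\left[e^{b_it-b_i^2/2}\Phi(d_i-t)-e^{d_it-d_i^2/2}\Phi(t-b_i)\right].$$
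Direct differentiation gives
$$(\partial-b)\big[e^{bt-b^2/2}\Phi(d-t)\big]=(\partial-d)\big[-e^{dt-d^2/2}\Phi(t-b)\big]=-e^{bd}\phi(t-b-d).$$
Let $Q(z)=\prod_i(z-b_i)(z-d_i)$ and $Q_i(z)=\frac{Q(z)}{z-b_i}+\frac{Q(z)}{z-d_i}$. Then
$$V:=Q(\partial)(G_\mu'/\phi)=-\sum_ic_ie^{b_id_i}Q_i(\partial)\,\phi(t-b_i-d_i).\tag{4}$$
Since $\deg Q_i<2n$, the function $V/\phi$ is annihilated by $P(\partial)$, where $P(z)=\prod_i(z-b_i-d_i)^{2n}$. Using $\partial(g/\phi^k)=\phi^{-k}(\partial+kt)g$, we obtain
$$P(\partial+2t)\,Q(\partial+t)\,\partial\,G_\mu=0.$$

This operator is a product of $M=2n^2+2n+1$ factors of the form $\partial+a(t)$ with $a$ real. Rolle's theorem, applied with an integrating factor to each of them, shows that a nonzero solution has fewer than $M$ real zeros. Lemma 2.2(b) therefore gives $J(G_\mu)\lesssim\|G_\mu\|$.

The derivatives of $V/\phi$ at $0$ of order less than $2n^2$ involve only derivatives of $G_\mu$ of order less than $M$. Hence Lemma 2.3(a) gives $|V(t)|\lesssim\|G_\mu\|\,\phi(t)e^{K|t|}$ on $\mathbb R$. Finally, by (4),
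$$\int_{\mathbb R}e^{-zt}V(t)\,dt=-e^{z^2/2}Q(z)H_\mu(z),$$
and $|Q(z)|\ge R^{2n}$ when $|z|=2R$. ∎

## 3 Inverse Stability

The distance $W_1(C,D)$ is the least cost of a partial matching between $C$ and $D$. A matched pair costs its $\ell^\infty$ distance, and an unmatched point costs half its lifespan.

To read off details of size $r$ from $H_\mu$, we need to bound it on a circle of radius about $1/r$. Its growth will be governed by the order of vanishing of certain limits. Treating those limits as general exponential polynomials would give a bound quadratic in $n$. The following lemma does better, because the largest pole contributes nothing.

**Lemma 3.1.** *Let $u_1<\dots<u_l$ with $l\ge2$, and let $n_k,T_k\ge1$ be integers. Let $L_k$ be a real Laurent polynomial containing only powers $z^j$ with $-n_k\le j\le T_k-2$. If $E(z)=\sum_ke^{-u_kz}L_k(z)$ is not identically zero, then*
$$\operatorname{ord}_0E\le\sum_kT_k+\sum_kn_k-\max_kn_k-2.\tag{5}$$

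*Proof.* The right side is nonnegative, so we may assume that $E$ is holomorphic at $0$. Write $L_k(z)=B_k(z)+\sum_{0\le j<n_k}a_{kj}z^{-j-1}$ with $B_k$ a polynomial, and put
$$h(t)=\sum_k\mathbf 1_{t>u_k}\sum_{j<n_k}a_{kj}\frac{(t-u_k)^j}{j!}.$$
For $\operatorname{Re}z>0$ we have $E(z)=\int h(t)e^{-zt}dt+\sum_ke^{-u_kz}B_k(z)$. Let $h_k$ be the polynomial equal to $h$ on $(u_k,u_{k+1})$, where $u_0=-\infty$ and $u_{l+1}=\infty$. Then $h_0=0$. Also $h_l=0$, since otherwise $E$ would have a pole at $0$. So $E$ is the Laplace transform of the compactly supported distribution
$$\Theta(g)=\int hg+\sum_k\big(B_k(-\partial)g\big)(u_k).$$
Since $E^{(j)}(0)=(-1)^j\Theta(t^j)$, it suffices to find a polynomial $g$ with $\Theta(g)\ne0$ whose degree is at most the right side of (5). If $h=0$, Hermite interpolation provides one of degree less than $\sum_k(T_k-1)$. Assume $h\neq0$.

Let $v(f,t)$ count the sign changes in $f(t),f'(t),f''(t),\dots$ after zeros are deleted, with $v(0,t)=0$. The Budan–Fourier theorem [3, Chapter 2] says that a nonzero real polynomial $f$ has at most $v(f,a)-v(f,b)$ zeros in $(a,b]$, counted with multiplicity. For $1\le k<l$, let $Z_k$ be the number of zeros of $h_k$ in $(u_k,u_{k+1})$, counted with multiplicity, and put $Z_k=0$ if $h_k=0$. The polynomials $h_k$ and $h_{k-1}$ have the same derivatives of every order at least $n_k$. Therefore
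$$Z_k\le v(h_k,u_k)-v(h_k,u_{k+1})\le n_k+v(h_{k-1},u_k)-v(h_k,u_{k+1}).$$
Choose $k_*$ with $n_{k_*}$ maximal. Summing gives $\sum_{k<k_*}Z_k\le\sum_{k<k_*}n_k$. The same argument for $h(-t)$, starting from $h_l=0$, gives $\sum_{k\ge k_*}Z_k\le\sum_{k>k_*}n_k$. Thus $\sum Z_k\le\sum n_k-\max n_k$.

Take the monic polynomial with exactly these zeros and multiply it by $\prod_k(t-u_k)^{T_k-1}$. The product of the result with $h$ does not change sign inside any $(u_k,u_{k+1})$. After multiplying by $\pm1$ and by some of the $l-2$ factors $t-u_k$ with $1<k<l$, we obtain a polynomial $g$ with $hg\ge0$ almost everywhere. The point terms of $\Theta(g)$ vanish, so $\Theta(g)=\int hg>0$. Finally, $\deg g\le\sum Z_k+\sum(T_k-1)+l-2$, which proves (5). ∎

Put $T(m)=\lfloor m\log_2(2m)\rfloor$.

**Lemma 3.2.** *Let $F(z)=\sum_{j=1}^m a_je^{-s_jz}/(z-x_j)$ with all parameters real. If $0<\lambda\le\Lambda$, $|x_j|\le\lambda/2$ and $|s_j|\le B/\Lambda$, where $B\ge1$, then*
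$$|F|_\Lambda\le K(m,B)\,(\Lambda/\lambda)^{T(m)-2}\,|F|_\lambda.$$

*Proof.* Let $Q(z)=\prod_j(z-x_j)$. Then $f=QF$ is an exponential polynomial of order $m^2$ with frequencies $s_j$. Since $|Q(z)|$ is comparable to $|z|^m$ for $|z|\ge\lambda$, the claim is equivalent to
$$|f|_\Lambda\lesssim(\Lambda/\lambda)^{T(m)-2+m}|f|_\lambda.\tag{6}$$
Subtracting $\min s_j$ from every frequency changes each side by a factor of at most $e^B$. If all frequencies are now zero, then $f$ is a polynomial of degree less than $m$, and (6) follows from (2). This covers $m=1$. Otherwise we rescale $z$ so that $\min s_j=0$, $\max s_j=1$ and $\Lambda\le2B$.

We argue by induction on $m$. Suppose that the ratio of the left side of (6) to the right side tends to infinity along a sequence $F_\nu,\lambda_\nu,\Lambda_\nu$ of this form. Normalize so that $|f_\nu|_1=1$. By Lemmas 2.2 and 2.3 we may assume that each frequency converges and that $f_\nu\to f\not\equiv0$ locally uniformly. Since $|f_\nu|_{\Lambda_\nu}$ is bounded, we must have $\lambda_\nu\to0$. So all poles tend to $0$, and $F_\nu\to E:=z^{-m}f$ on $\mathbb C\setminus\{0\}$.

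Let $u_1<\dots<u_l$ be the distinct limits of the frequencies, and let $m_k$ be the number of indices with limit $u_k$. Here $l\ge2$, so $m_k<m$. Write $F_\nu=\sum_ke^{-u_kz}F_{\nu,k}$, where $F_{\nu,k}$ has $m_k$ terms whose frequencies tend to $0$. By Lemma 2.3(b), $|Q_\nu F_{\nu,k}|_1$ is bounded. By Lemma 2.2(a), a subsequence of $Q_\nu F_{\nu,k}$ converges to a function annihilated by a power of $\partial$. Hence $F_{\nu,k}$ converges locally uniformly on $\mathbb C\setminus\{0\}$ to a real Laurent polynomial $L_k$.

Multiplying $F_{\nu,k}$ by its own $m_k$ denominators makes it entire, so $L_k$ has a pole of order at most $m_k$. For each fixed $\rho\ge1$, the induction hypothesis with $B=1$ and radii $1,\rho$ applies to $F_{\nu,k}$ once $\nu$ is large. In the limit it gives $|L_k|_\rho\le K(m_k,1)\rho^{T(m_k)-2}|L_k|_1$. Thus $L_k$ has no power above $T(m_k)-2$. By Lemma 3.1,
$$\operatorname{ord}_0E+2\le\sum_km_k\log_2(2m_k)+m-\max_km_k\le m\log_2(2m).$$
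The last step holds because every $m_k$, apart from one largest, satisfies $\log_2(2m_k)+1\le\log_2(2m)$. Consequently $r:=\operatorname{ord}_0f\le T(m)-2+m$.

By Hurwitz's theorem, $f_\nu=g_\nu w_\nu$, where $g_\nu$ is a monic polynomial of degree $r$ whose roots tend to $0$, and $w_\nu$ is entire. By the maximum principle, $w_\nu\to z^{-r}f$ uniformly on $|z|\le2B$. This limit is nonzero at $0$. Using (2), we get for large $\nu$
$$|f_\nu|_{\Lambda_\nu}\lesssim|g_\nu|_{\Lambda_\nu}\le(\Lambda_\nu/\lambda_\nu)^r|g_\nu|_{\lambda_\nu}\lesssim(\Lambda_\nu/\lambda_\nu)^r|f_\nu|_{\lambda_\nu},$$
with constants independent of $\nu$. This contradicts the choice of the sequence. ∎

We can now show that the curve controls the mass of any isolated group of atoms.

**Proposition 3.3.** *Let $\mu=\sum_{i=1}^nc_i\delta_{p_i}$ with $p_i\in\Omega_R$, and let $\|\cdot\|$ be $n$-admissible. Let $0<r\le1$, and suppose $I\subset\{1,\dots,n\}$ satisfies $\|p_i-p_{i'}\|_\infty\ge r$ for all $i\in I$ and $i'\notin I$. Then*
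$$\Big|\sum_{i\in I}c_i\Big|\lesssim r^{-2n\log_2(16n)}\|G_\mu\|,$$
*where the constant depends only on $n$, $R$ and the seminorm.*

*Proof.* Put $m=2n$. Give each $p_i=(b_i,d_i)$ two indices $j$, one with $x_j=b_i$ and one with $x_j=d_i$. For both, put $s_j=b_i+d_i$ and $\gamma_j=c_i$. For a nonempty set $S$ of indices, let $s(S)=\min_{j\in S}s_j$ and
$$F_S(z)=\sum_{j\in S}\gamma_j\,e^{x_j(s_j-x_j)}\,\frac{e^{-(s_j-s(S))z}}{z-x_j}.$$
If $S_0$ is the set of all indices, then $F_{S_0}=e^{s(S_0)z}H_\mu$.

Let $\eta=r/(4m)$. By the *blocks* of a finite list of reals we mean the pieces obtained by sorting it and cutting at every gap longer than $\eta$. Fix a block $S$ of the list $(s_j)$, viewed as a set of indices. We first show that, for $\lambda=8R^2/\eta$,
$$|F_S|_\lambda\lesssim\eta^{-(T(m)-2)}\|G_\mu\|.\tag{7}$$

Form a chain $S_0\supset S_1\supset\dots\supset S_l=S$ as follows. If $S_k\ne S$, cut $(s_j)_{j\in S_k}$ at a longest gap, of length $g_k$, and let $S_{k+1}$ be the side containing $S$. Set $g_l=\eta$. Then $4R\ge g_0\ge\dots\ge g_l$, so the radii $\lambda_0=2R$ and $\lambda_{k+1}=8R^2/g_k$ are nondecreasing, and $\lambda_{l+1}=\lambda$. The frequencies of $F_{S_k}$ lie in $[0,mg_k]$. Lemma 3.2 with $B=8mR^2$ gives
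$$|F_{S_k}|_{\lambda_{k+1}}\lesssim(\lambda_{k+1}/\lambda_k)^{T(m)-2}|F_{S_k}|_{\lambda_k}\qquad(0\le k\le l).$$
For $k<l$, pass to the variable $\zeta=z/\lambda_{k+1}$ and multiply $F_{S_k}$ by $\prod_{j\in S_k}(\zeta-x_j/\lambda_{k+1})$, whose modulus is comparable to $1$ on $|\zeta|=1$. The result is an exponential polynomial with frequencies in $[0,8mR^2]$. Those coming from $S_{k+1}$ are at distance at least $8R^2$ from the others. By Lemma 2.3(b),
$$|F_{S_{k+1}}|_{\lambda_{k+1}}\lesssim|F_{S_k}|_{\lambda_{k+1}},$$
since replacing $s(S_k)$ by $s(S_{k+1})$ costs a factor of at most $e^{8mR^2}$. These fewer than $2m$ inequalities, together with Proposition 2.4, prove (7).

Now let $U\subset S$ be a block of the list $(x_j)_{j\in S}$. Choose a smooth function $\chi$ with $|\chi^{(k)}|\lesssim\eta^{-k}$ for $k<m$, such that $\chi(x_j)=1$ for $j\in U$ and $\chi(x_j)=0$ for $j\in S\setminus U$. Let $g$ be the Lagrange interpolant of $\chi(x)e^{x^2-s(S)x}$ at the distinct points $x_j$, $j\in S$. The divided differences of order $k$ are $O(\eta^{-k})$, so Newton's formula gives $|g|_\lambda\lesssim\eta^{-2(m-1)}$. The $j$th term of $F_S$ has residue $\gamma_je^{s(S)x_j-x_j^2}$. Hence, by (7),
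$$\Big|\sum_{j\in U}\gamma_j\Big|=\frac1{2\pi}\Big|\oint_{|z|=\lambda}gF_S\,dz\Big|\lesssim\eta^{-(T(m)+2m-3)}\|G_\mu\|.\tag{8}$$

As $S$ and $U$ vary, the sets $U$ partition the indices. Within one of them, $s_j$ and $x_j$ each vary by at most $m\eta$. The point belonging to $j$ has coordinates $x_j$ and $s_j-x_j$, listed in increasing order. So the points belonging to $U$ are within $2m\eta<r$ of each other, and either all or none of them come from $I$. It follows that $2\sum_{i\in I}c_i$ is a sum of at most $m$ of the sums in (8). Since $T(m)+2m\le m\log_2(8m)$, the proof is complete. ∎

Let $\mathcal D_{N,R}$ be the set of diagrams in $\Omega_R$ with at most $N$ points, counted with multiplicity. For the rest of this section, fix a $2N$-admissible seminorm and a weight
$$\kappa(b,d)=(d-b)^q\,\kappa_0(b,d),$$
where $q\ge0$ and $\kappa_0$ is continuous and positive on $\Omega_R$. The seminorm may be the maximum over any $8N^2+4N+1$ distinct points. The weights include $\kappa\equiv1$ and the lifespan.

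**Theorem 3.4.** *There is a constant $A$, depending only on $N$, $R$, $\kappa$ and the seminorm, such that for all $C,D\in\mathcal D_{N,R}$,*
$$W_1(C,D)^{\,4N\log_2(32N)+q}\le A\,\|G_{C,\kappa}-G_{D,\kappa}\|.$$
*In particular, this holds with the norm of $L^1(\mathbb R)$ on the right.*

*Proof.* Let $w=W_1(C,D)$. We may assume $w>0$, and we have $w\le2NR$. Put $r=\theta w$, where $\theta\le1/(8N^2R)$ is a small positive constant. Join two points of $C\sqcup D$ if their $\ell^\infty$ distance is less than $r$. Each connected component has diameter at most $2Nr$.

We claim that some component $I$ has different numbers of points from $C$ and $D$, and has all lifespans at least $w/(4N)$. If not, match points within each component where the numbers agree, and leave the others unmatched. This costs at most $2N\big(2Nr+w/(8N)\big)\le3w/4$, which is impossible.

Lifespans in $I$ differ by at most $4Nr$, so their ratios are at most $1+16N^2\theta$. Also $\kappa_0$ is uniformly continuous and bounded below. We can therefore fix $\theta$, depending only on $N,R,\kappa$, so that $|\kappa(p)/\kappa(p_0)-1|\le1/(4N)$ for all $p,p_0\in I$. For $\mu=\mu_{C,\kappa}-\mu_{D,\kappa}$ this gives $|\mu(I)|\ge\kappa(p_0)/2\gtrsim w^q$. Proposition 3.3, with $n\le2N$, gives $|\mu(I)|\lesssim w^{-4N\log_2(32N)}\|G_\mu\|$. ∎

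For the lifespan weight, Theorem 3.4 and the Lipschitz bound of [10, Theorem 3.6] show that the curve is a bi-Hölder embedding of $\mathcal D_{N,R}$ into $L^1(\mathbb R)$. We next show that the power must grow at least linearly in $N$.

**Proposition 3.5.** *Suppose that $W_1(C,D)^\alpha\lesssim\|G_{C,\kappa}-G_{D,\kappa}\|_*$ on $\mathcal D_{N,R}$, where $\|\cdot\|_*$ is the sum of the $L^1(\mathbb R)$ and $L^\infty(\mathbb R)$ norms. If $\kappa_0$ is smooth, then $\alpha\ge N$. If $\kappa\equiv1$, then $\alpha\ge2N-2$ for even $N$, and $\alpha\ge2N-4$ for odd $N$.*

*Proof.* The Chebyshev polynomial of degree $N$ takes each of the values $\pm\frac12$ at $N$ real points. These two disjoint sets have the same power sums of degree less than $N$, by Newton's identities. Fix an interior point $p$ of $\Omega_R$, and let $C,D$ be the images of the two sets under $u\mapsto p+\varepsilon(u,u)$. Then $W_1(C,D)\gtrsim\varepsilon$, while Taylor's theorem gives $\|G_{C,\kappa}-G_{D,\kappa}\|_*=O(\varepsilon^N)$. So $\alpha\ge N$.

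Now let $\kappa\equiv1$. By the first part and the inclusion $\mathcal D_{N-1,R}\subset\mathcal D_{N,R}$, it suffices to treat even $N\ge4$. Put $M=2N-2$. Among the numbers $\cos(j\pi/M)$ with $0<j<M$ and $j\ne M/2$, let $\xi^0\in\mathbb R^{N-2}$ list those with $j$ even, and let $\zeta^0\in\mathbb R^{N-2}$ list those with $j$ odd. The identity $\sum_{j=0}^{2M-1}(-1)^j\cos^k(j\pi/M)=0$ for $k<M$ gives
$$\sum_i(\xi^0_i)^k-\sum_i(\zeta^0_i)^k+\tfrac12\big(1+(-1)^k\big)=0\qquad(1\le k<M).\tag{9}$$

For $(\xi,\zeta)$ in the hyperplane $\sum\xi_i=\sum\zeta_i$, put $u_1=0$, $v_i=\xi_i-u_i$ and $u_{i+1}=\zeta_i-v_i$. Then $u_{N-1}=u_1$. Let $a_1=\frac12$, $a_2=(\frac14+\ln2)^{1/2}<1$ and $p_j=(-a_j,a_j)$. Define
$$C=\{p_1+\varepsilon(u_i,v_i)\}_{i\le N-2}\cup\{p_2\pm\tfrac\varepsilon2(1,1)\},\qquad D=\{p_1+\varepsilon(u_{i+1},v_i)\}_{i\le N-2}\cup\{p_2\pm\tfrac\varepsilon2(1,-1)\}.$$
For a function $f$ of one variable, let
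$$\mathcal I(f)=\sum\pm\int_0^u\!\!\int_0^vf(x+y)\,e^{-(a_j+\varepsilon(y-x)/2)^2}\,dy\,dx,$$
summed over the points $p_j+\varepsilon(u,v)$ of $C$ with sign $+$ and of $D$ with sign $-$. Near each $p_j$ the two diagrams have the same births and the same deaths. So (1) gives
$$G_C(t)-G_D(t)=-\frac{\varepsilon^2}{2\pi}\,\mathcal I\big(s\mapsto e^{-(t-\varepsilon s/2)^2}\big).\tag{10}$$
The moments $\mathcal I(s^k)$ are smooth in $(\varepsilon,\xi,\zeta)$. At $\varepsilon=0$ they equal
$$\frac{e^{-1/4}}{(k+1)(k+2)}\Big(\sum_i\xi_i^{k+2}-\sum_i\zeta_i^{k+2}+\tfrac12\big(1+(-1)^k\big)\Big).$$
By (9), these vanish at $(\xi^0,\zeta^0)$ for $k\le M-3$. At that point the moments with $0\le k\le M-4$ have an invertible derivative along the hyperplane, by the Vandermonde determinant on $M-2$ distinct nodes. The implicit function theorem gives $(\xi,\zeta)=(\xi^0,\zeta^0)+O(\varepsilon)$ for which these moments vanish, and then $\mathcal I(s^{M-3})=O(\varepsilon)$. Taylor expansion in (10) yields $\|G_C-G_D\|_*=O(\varepsilon^M)$. The points near $p_2$ force $W_1(C,D)\ge\varepsilon$ for small $\varepsilon$, so $\alpha\ge M$. ∎

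In these examples both diagrams move. If one is held fixed, the power no longer depends on $N$.

**Theorem 3.6.** *Fix $D\in\mathcal D_{N,R}$. Let $\beta=\max(q,1)$ if $D$ has no repeated point, and $\beta=\max(q,2)$ otherwise. There is a constant $A_D$ such that for all $C\in\mathcal D_{N,R}$,*
$$W_1(C,D)^\beta\le A_D\,\|G_{C,\kappa}-G_{D,\kappa}\|.$$

*Proof.* Suppose not. Then there are $C_\nu\ne D$ such that $\mu_\nu=\mu_{C_\nu,\kappa}-\mu_{D,\kappa}$ satisfies $\|G_{\mu_\nu}\|=o(W_1(C_\nu,D)^\beta)$. By Theorem 3.4, $W_1(C_\nu,D)\to0$. Along a subsequence, the points of $C_\nu$ converge either to points of $D$, with the correct multiplicities $n_p$, or to points of the diagonal. For each distinct $p\in D$, sum over the points $y\in C_\nu$ tending to $p$ to define
$$a_p=\sum\kappa(y)-n_p\kappa(p),\qquad v_p=\sum\kappa(y)(y-p),\qquad\Gamma_p=\sum\kappa(y)(y-p)(y-p)^{\mathsf T}.$$
Let $\tau_\nu$ be $\sum_p(|a_p|+|v_p|+\operatorname{tr}\Gamma_p)$ plus the total weight of the points tending to the diagonal. Then $W_1(C_\nu,D)^\beta\lesssim\tau_\nu$, so $\|G_{\mu_\nu}\|/\tau_\nu\to0$. By Taylor's theorem, a subsequence of $\mu_\nu/\tau_\nu$ converges on smooth functions to a functional
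$$\Theta(f)=\sum_p\Big(\bar a_pf(p)+\bar v_p\cdot\nabla f(p)+\tfrac12\operatorname{tr}\big(\bar\Gamma_p\nabla^2f(p)\big)\Big)+\sum_xw_xf(x,x).$$
The sums are finite, each $\bar\Gamma_p$ is positive semidefinite, each $w_x\ge0$, and the coefficients are not all zero.

By Proposition 2.4, $\Theta$ annihilates the function $y\mapsto H_{\delta_y}(z)$ whenever $|z|=2R$. The points on a line $b+d=s$ contribute $e^{-sz}$ times a rational function of $z$. Distinct exponentials are linearly independent over the rational functions, so each line contributes zero. Distinct points of $\Omega$ on such a line have no coordinate in common. Moreover,
$$e^{z^2}H_{\delta_{(b,d)}}(z)=e^{(z-b)(z-d)}\Big(\frac1{z-b}+\frac1{z-d}\Big)$$
differs from $\frac1{z-b}+\frac1{z-d}$ by an entire function of $(z,b,d)$. Comparing principal parts shows that $w_x$, $\bar a_p$, $\bar v_p$ and the diagonal entries of $\bar\Gamma_p$ all vanish. Semidefiniteness then gives $\bar\Gamma_p=0$, a contradiction. ∎

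For smooth $\kappa_0$, no power below $2$ works when $D$ has a repeated point $p$ in the interior of $\Omega_R$. Replacing two copies of $p$ by $p\pm(\varepsilon,\varepsilon)$ changes the curve by only $O(\varepsilon^2)$.

## 4 Injectivity

We now allow any positive definite $\Sigma$. Diagrams may be countable and unbounded, provided that multiplicities are finite and $\sum_{p\in D}|\kappa(p)|<\infty$. Such a diagram may have no extreme point, so the comparison of tails used in [10] is not available. We use the behavior of the Fourier transform at infinity.

**Lemma 4.1.** *Let $\theta\in\mathbb R$. Let $P_m$ be smooth functions indexed by a countable set of reals $m$, with $\sum_m\big(|P_m^{(j)}(0)|+\int_0^\infty|P_m^{(j)}|\big)<\infty$ for every $j\ge0$. Suppose that for all real $\xi$,*
$$\sum_me^{i\xi m}\int_0^\infty\big(e^{-i\theta\xi y}-e^{-i(\theta-1)\xi y}\big)P_m(y)\,dy=0.\tag{11}$$
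*Then $P_m^{(j)}(0)=0$ for every $m$ and every even $j$.*

*Proof.* If an absolutely convergent series $S(\xi)=\sum a_me^{i\xi m}$ tends to $0$ as $\xi\to\infty$, then all its coefficients vanish, because $a_m=\lim_{T\to\infty}T^{-1}\int_0^TS(\xi)e^{-i\xi m}d\xi$.

For real $a\ne0$, integration by parts gives
$$\int_0^\infty e^{-ia\xi y}P_m(y)\,dy=\sum_{j=0}^k\frac{P_m^{(j)}(0)}{(ia\xi)^{j+1}}+O(\xi^{-k-2}),$$
with error constants summable in $m$. If $\theta\notin\{0,1\}$, then (11) becomes
$$\sum_{j=0}^k\frac{e_j}{(i\xi)^{j+1}}\sum_mP_m^{(j)}(0)e^{i\xi m}=O(\xi^{-k-2}),\qquad e_j=\theta^{-j-1}-(\theta-1)^{-j-1}.$$
By the first paragraph and induction on $k$, we have $e_kP_m^{(k)}(0)=0$ for all $k$ and $m$. For even $k$ we have $e_k\neq0$, since odd powers are injective on $\mathbb R$.

If $\theta\in\{0,1\}$, one of the two exponentials in (11) is constant and contributes $\pm\sum_me^{i\xi m}\int_0^\infty P_m$. The rest tends to zero, so this series vanishes identically. The same induction then applies with $e_j=\pm1$. ∎

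**Theorem 4.2.** *Let $\mu=\sum_nc_n\delta_{p_n}$, where the $p_n\in\Omega$ are distinct and $\sum|c_n|<\infty$. If $G_\mu$ vanishes on a set with an accumulation point in $\mathbb R$, then $\mu=0$.*

*Proof.* Let $Z=Y-X$, and let $\psi$ be its Gaussian density. Choose $\theta$ so that $W=X+\theta Z$ is uncorrelated with $Z$, and hence independent of it. Since $\Sigma$ is positive definite, $W$ also has a Gaussian density $\psi_W$. For $p_n=(b_n,d_n)$, put
$$l_n=d_n-b_n,\qquad m_n=b_n+\theta l_n,\qquad L_n=l_n+Z.$$
Then $b_n+X=W+m_n-\theta L_n$ and $d_n+Y=W+m_n-(\theta-1)L_n$. Conditioning on $L_n$ gives
$$k_{p_n}'(t)=\int_0^\infty\big[\psi_W(t-m_n+\theta y)-\psi_W(t-m_n+(\theta-1)y)\big]\psi(y-l_n)\,dy.$$
Thus $G_\mu'=\psi_W*\omega$ for a finite signed measure $\omega$. Its Fourier transform $\int e^{i\xi t}d\omega(t)$ is the left side of (11), with
$$P_m(y)=\sum_{n:\,m_n=m}c_n\psi(y-l_n).$$
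In particular $G_\mu$ is real analytic, so it vanishes identically. The Fourier transform of $\psi_W$ has no zeros, so (11) holds. The summability hypothesis of Lemma 4.1 holds because every derivative of $\psi$ is bounded and integrable.

Each $P_m$ is entire, and so by Lemma 4.1 it is odd. This says that
$$\psi*\sum_{n:\,m_n=m}c_n(\delta_{l_n}+\delta_{-l_n})=0.$$
Taking Fourier transforms again, the measure in this convolution is zero. For fixed $m$ the numbers $l_n$ are distinct and nonnegative. Hence every $c_n$ vanishes. ∎

**Corollary 4.3.** *Let $C$ and $D$ be diagrams with summable weights.*

*(a) $G_{C,\kappa_C}=G_{D,\kappa_D}$ if and only if $\mu_{C,\kappa_C}=\mu_{D,\kappa_D}$.*

*(b) For a fixed weight $\kappa$, the map $D\mapsto G_{D,\kappa}$ is injective if and only if $\kappa$ has no zero above the diagonal.*

*(c) Suppose $\Sigma=\sigma^2I$ and $\kappa$ has no zero above the diagonal. If $C$ and $D$ have at most $N$ points each and their curves agree at $8N^2+4N+1$ distinct points, then $C=D$.*

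*Proof.* Part (a) is Theorem 4.2 applied to the difference of the measures. If $\kappa(p)\ne0$, the multiplicity of $p$ in $D$ is $\mu_{D,\kappa}(\{p\})/\kappa(p)$. If $\kappa(p)=0$, adding $p$ does not change the curve. This proves (b). For (c), take $R$ large and apply Proposition 3.3 to each atom of $\mu_{C,\kappa}-\mu_{D,\kappa}$. ∎

Equal surfaces have equal curves, so part (b) proves both conjectures of [10]. Part (a) also covers weights that depend on the diagram. For the lifespan divided by the total lifespan, two nonempty diagrams have the same curve exactly when their multiplicity functions are proportional. So the failure found in [10, Example 4.5] is the only kind that occurs for this weight.

Theorem 4.2 does not extend to all finite measures.

**Example 4.4.** Let $\Sigma=I$. Choose nonzero real functions $f\in C_c^\infty(\mathbb R)$ and $g\in C_c^\infty(0,\infty)$ with $\int g(l)e^{-l^2/4}dl=0$. Let $\mu$ have density $\partial_b\partial_d\big[f(b+d)g(d-b)\big]$. Then $\mu$ is nonzero and has total mass zero. Two integrations by parts and (1) give $G_\mu=0$. After normalization, the positive and negative parts of $\mu$ are mutually singular, compactly supported probability measures with the same curve. Hence the mean curve of a random diagram does not determine its law, even when the diagram has a single point.

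Theorem 3.4 and Proposition 3.5 place the optimal power for unweighted curves between $2N-4$ and $4N\log_2(32N)$. We have not been able to remove the logarithm, which enters only through the recursion in Lemma 3.2.

**Conjecture.** For unweighted curves, Theorem 3.4 holds with a power that is $O(N)$.

## References

[1] H. Adams et al., Persistence images: a stable vector representation of persistent homology, *J. Mach. Learn. Res.* 18 (2017).

[2] P. Bagchi, S. Majhi, A. Mitra, G. Shiu and Ž. Virk, TEMPLE: coarse and uniform local linear embeddings of persistence measures, and which windows detect a difference, arXiv:2612.06154.

[3] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, 2006.

[4] D. Bate and A. L. García Pulido, Bi-Lipschitz embeddings of the space of unordered $m$-tuples with a partial transportation metric, *Math. Ann.* (2024).

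[5] C. de Boor and I. J. Schoenberg, Cardinal interpolation and spline functions VIII: the Budan–Fourier theorem for splines and applications, in *Spline Functions*, Lecture Notes in Math. 501, Springer, 1976.

[6] P. Bubenik, Statistical topological data analysis using persistence landscapes, *J. Mach. Learn. Res.* 16 (2015).

[7] M. Carrière, M. Cuturi and S. Oudot, Sliced Wasserstein kernel for persistence diagrams, *ICML*, 2017.

[8] J. Chen, Optimal rate of convergence for finite mixture models, *Ann. Statist.* 23 (1995).

[9] Y.-M. Chung, M. Hull and A. Lawson, Smooth summaries of persistence diagrams and texture classification, *CVPR Workshops*, 2020.

[10] Y.-M. Chung, M. Hull, A. Lawson and N. Pritchard, Gaussian persistence curves, arXiv:2205.11353.

[11] Y.-M. Chung and A. Lawson, Persistence curves: a canonical framework for summarizing persistence diagrams, arXiv:1904.07768.

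[12] P. Heinrich and J. Kahn, Strong identifiability and optimal minimax rates for finite mixture estimation, *Ann. Statist.* 46 (2018).

[13] A. Mitra and Ž. Virk, Geometric embeddings of spaces of persistence diagrams with explicit distortions, arXiv:2401.05298.

[14] M. Pegoraro, Persistence spheres: a bi-continuous linear representation of measures for partial optimal transport, arXiv:2603.15384.

[15] S. J. Yakowitz and J. D. Spragins, On the identifiability of finite mixtures, *Ann. Math. Statist.* 39 (1968).
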